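# The Size of Least General Generalizations of $\mathcal{ELI}$ Queries under DL-Lite-Horn Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funk, Jung and Lutz introduced guided generalizations as a substitute for least general generalizations (LGGs), which can fail to exist under a DL-Lite ontology. We ask how much the substitute saves when an LGG does exist. If the query and its guide are both $\mathcal{ELI}$ queries (ELIQs), then under every *DL-Lite*$^{\mathcal F}_{horn}$ ontology an LGG exists and can be computed in polynomial time. If the guide is an arbitrary conjunctive query, then the smallest LGG can be triply exponential, already under a fixed ontology, while a guided generalization has polynomial size. We prove that three exponentials are also the worst case, and that existence of the LGG is decidable and ExpSpace-hard.

**Keywords.** Least General Generalizations, Guided Generalizations, DL-Lite-Horn, Succinctness

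## 1. Introduction

The least general generalization (LGG) of two descriptions is the strongest description that each of them implies. The notion goes back to Plotkin [2] and has been analyzed in several settings. For two conjunctive queries (CQs) without an ontology, the LGG is their direct product and has quadratic size [3]. For two $\mathcal{EL}$ concepts under an $\mathcal{EL}$ ontology it may fail to exist, but if it exists, its role depth is polynomial [4]. For $\mathcal{ELI}$ concepts under $\mathcal{ELI}$ ontologies, existence is undecidable [5]. The last two results require the LGG to be a concept. Here, as in [1], it may be any CQ.

LGGs are also a tool in the exact learning of queries under ontologies, see [6, 7, 8] for this line of work. A learner who holds a hypothesis $q$ and receives a positive counterexample $p$ would like to continue with the LGG of the two. Funk, Jung and Lutz [1, Example 2] showed that this can be impossible under a DL-Lite ontology, even when $q$ is an $\mathcal{ELI}$ query (ELIQ).

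Their learning algorithm takes two precautions. First, it uses membership queries to turn $p$ into an ELIQ. Second, it computes only a *$p$-guided generalization* of $q$. This is a strict generalization of $q$ that keeps the common consequences of $p$ and $q$, but need not generalize $p$.

In this note we ask what these precautions save. The example in [1] says nothing about inputs that do have an LGG. On such inputs, the LGG might be as small as a guided generalization, or its size might have no computable bound. To our knowledge, the question has not been considered. We obtain the following answer for an ELIQ $q$ and a *DL-Lite*$^{\mathcal F}_{horn}$ ontology.

1. If $p$ is an ELIQ, then an LGG always exists and is computable in polynomial time (Theorem 3). This settles the existence question left open in [1]. It also extends Theorem 7 of [1] to unrestricted functional roles, as asked there.
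2. If $p$ is an arbitrary CQ and an LGG exists, then there is one of at most triply exponential size. Existence is decidable (Theorem 8).
3. Triply exponential size can be necessary, and existence is ExpSpace-hard. Both hold for a fixed ontology without conjunction, disjointness or functionality (Theorem 11).

Under the ontologies of [1], guided generalizations remain polynomial for arbitrary guides (Proposition 7). Thus either precaution alone keeps the generalization step polynomial, while dropping both costs three exponentials even when the step is possible.

Our proofs give each element of the product of the two universal models two coordinates in a free group. The first says where the element lies, and the second says where the guide entered the anonymous part of its model. The two can be arbitrarily far apart, which lets the product compare distant parts of a long word.

Several ingredients are borrowed. Reading labeled trees in a free group is classical [9]. The determinism of the anonymous part in DL-Lite without role inclusions is exploited in [10] and [1]. Our lower bound uses the address technique for regular expressions with intersection [11]. It gains its last exponential by branching along doubly exponentially long paths, as in the lower bound for $\mathcal{EL}$ uniform interpolants [12].

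The longer proofs are in the appendix.

## 2. Preliminaries

**Ontologies and Queries.** We use the syntax and semantics of [1]. A *role* is a role name or its inverse, and a *basic concept* is $\top$, a concept name, or $\exists R$ for a role $R$. A *DL-Lite*$^{\mathcal F}_{horn}$ ontology $\mathcal O$ consists of inclusions $B_1\sqcap\dots\sqcap B_n\sqsubseteq B$ between basic concepts, concept and role disjointness constraints, and assertions $\mathsf{func}(R)$. It is in *DL-Lite*$^{\mathcal F-}_{horn}$ if $\mathsf{func}(R^-)\notin\mathcal O$ whenever $\exists R$ is the right-hand side of an inclusion.

All CQs are unary, and we identify them with finite interpretations. The answer variable is the *root*, and $\mathcal I\to\mathcal J$ means that there is a root-preserving homomorphism. We write rCQ for the class of connected CQs. An ELIQ is a CQ that is a tree without loops and multi-edges, and may be written as an $\mathcal{ELI}$ concept. Throughout, $\mathcal Q$ is ELIQ or rCQ, and the input queries $p,q$ are satisfiable w.r.t. $\mathcal O$.

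If $R(d,e)$ holds, then $e$ is an *$R$-neighbor* of $d$. A word $w=R_1\cdots R_n$ *leads* from $d$ to $e$ if some walk from $d$ to $e$ is labeled $w$. We put $w^{-1}=R_n^-\cdots R_1^-$ and write $\exists w.C$ for $\exists R_1.\cdots\exists R_n.C$. A word is *reduced* if it has no factor $RR^-$. The *type* of an element is the set of basic concepts that it satisfies.

**Universal Models.** The universal model $\mathcal U_q$ is obtained from $q$ by exhaustively adding implied concept assertions and giving a fresh $R$-neighbor $dR$ to every element $d$ that must satisfy $\exists R$ but has no $R$-neighbor. Its elements are *traces* $xv$, with $x\in\mathsf{var}(q)$ and $v$ a reduced word. A trace is *anonymous* if $v\ne\varepsilon$.

As usual, $\mathcal U_q$ is a model of $\mathcal O$, and the containment $q\subseteq_{\mathcal O}q'$ holds iff $q'\to\mathcal U_q$. Types in $\mathcal U_q$ can be computed in polynomial time [13]. The following is immediate from the construction, compare [1, Observation 3].

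**Observation 1.** *An anonymous element $dR$ is the only $R$-neighbor of $d$. Its type is $\{B\mid\mathcal O\models\exists R^-\sqsubseteq B\}$, and it has exactly one $S$-neighbor for every $\exists S$ in this type.*

Hence the subtree rooted at $dR$ depends only on $R$. We call it $T_R$ and name its elements by words, the root being $\varepsilon$. If $R(d,e)$ holds in a model of $\mathcal O$, then $T_R$ maps homomorphically to that model with $\varepsilon\mapsto e$. A *tail* in an interpretation is a copy of some $T_R$ whose only connection to the rest is one $R$-edge into its root.

**Generalizations.** The following notions are from [1].

**Definition 2.** *Let $\widehat q$ be a CQ such that $q\subseteq_{\mathcal O}\widehat q$, and such that $\widehat q\subseteq_{\mathcal O}q'$ for all $q'\in\mathcal Q$ with $p\subseteq_{\mathcal O}q'$ and $q\subseteq_{\mathcal O}q'$. Then $\widehat q$ is a* $\mathcal Q$-LGG *of $p$ and $q$ if $p\subseteq_{\mathcal O}\widehat q$. For $p\not\subseteq_{\mathcal O}q$, it is a* $p$-guided $\mathcal Q$-generalization *of $q$ if $\widehat q\not\subseteq_{\mathcal O}q$.*

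Both notions for rCQ imply the corresponding ones for ELIQ. If $p\not\subseteq_{\mathcal O}q$, then every $\mathcal Q$-LGG is a $p$-guided $\mathcal Q$-generalization.

**Simulations.** A *simulation* from $\mathcal I$ to $\mathcal J$ is a relation $Z$ that contains the pair of roots and satisfies two conditions for all $(d,e)\in Z$. Every concept name true at $d$ is true at $e$, and every $R$-neighbor of $d$ is related to an $R$-neighbor of $e$. An *ELIQ-simulation* is any simulation. An *rCQ-simulation* is a simulation that is a partial function. It is thus a homomorphism on the connected component of the root.

## 3. LGGs of Two ELIQs

We begin with the case that arises in the learning algorithm of [1].

**Theorem 3.** *Given a DL-Lite$^{\mathcal F}_{horn}$ ontology $\mathcal O$ and ELIQs $p,q$, one can compute in polynomial time an rCQ-LGG of $p$ and $q$ that is satisfiable w.r.t. $\mathcal O$.*

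For later use, we develop the tools for an ELIQ $q$ and an arbitrary CQ $p$. Let $\Pi=\mathcal U_q\times\mathcal U_p$, and let $P$ be the connected component of its root. The type of $(t,s)$ is the intersection of the types of $t$ and $s$, and $\Pi$ is a model of $\mathcal O$. A CQ is implied by both $p$ and $q$ iff it maps to $\Pi$.

Let $\mathbb F$ be the free group over the role names of the input, viewed as the set of reduced words. Since $\mathcal U_q$ is a tree, there is a unique map $\gamma$ from $\mathcal U_q$ to $\mathbb F$ that sends the root to $\varepsilon$ and satisfies $\gamma(t')=\gamma(t)\cdot R$ whenever $R(t,t')$ holds. The set $H=\gamma(\mathsf{var}(q))$ is prefix-closed.

An element $(t,yv)$ of $\Pi$ has *position* $\gamma(t)$ and *anchor* $\gamma(t)\cdot v^{-1}$. It is *named* if $v=\varepsilon$, and then its anchor equals its position. By the definition of traces,

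$$\text{every edge of }\Pi\text{ joins two named elements or two elements with the same anchor.}\tag{1}$$

**Example 4.** *Let $\mathcal O=\{\top\sqsubseteq\exists r,\ \top\sqsubseteq\exists r^-\}$, $q(x)=A(x)$, and $p(y)=\exists y'\,r(y,y)\wedge r(y',y)$. For every $n$, the named element $(xr^n,y')$ is in $P$. As $y'$ has no $r$-predecessor in $p$, the elements $(xr^{n-j},y'(r^-)^j)$ with $0\le j\le n$ form a path. It has anchor $r^n$ throughout and leads back to position $\varepsilon$. So infinitely many elements of $P$ have position $\varepsilon$.*

A *window* is a finite prefix-closed set $G$ with $H\subseteq G\subseteq\mathbb F$. It determines three interpretations.

- $\Pi_G$ is the restriction of $\Pi$ to the elements with anchor in $G$.
- $\mathcal M_G$ is obtained from $\Pi_G$ by attaching a tail $T_R$ to each element that has an $R$-neighbor in $\Pi$ but none in $\Pi_G$. Positions extend to the new elements along the edges.
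- $q_G$ is the restriction of $\mathcal M_G$ to the elements with position in $G$ and their neighbors.

**Lemma 5.** *The elements of $\mathcal M_G$ with position outside $G$ form tails. Moreover, $q_G$ is a satisfiable CQ with universal model $\mathcal M_G$, and $\mathcal M_G\to\Pi$. One can compute $q_G$ in time polynomial in the size of $\mathcal O$, $p$, $q$ and $G$.*

*Proof.* Let $(xu,yv)\in\Pi_G$ have position $g\notin G$, and let $R$ be the last letter of $g$. Both $u$ and $v$ have the form $g_0^{-1}\cdot g$ with $g_0\in G$. Since $g$ is not a prefix of $g_0$, both end in $R$. By Observation 1, the element is the root of a tail.

By (1), a new tail $T_R$ is attached only to a named element whose position $g\in G$ satisfies $g\cdot R\notin G$. So the new tails also lie outside $G$. An element with position in $G$ carries at most one tail outside $G$ per role.

The elements of $\Pi_G$ have the same type in $\mathcal M_G$ as in $\Pi$, and the new tails violate no functionality assertion. Hence $\mathcal M_G$ is a model of $\mathcal O$, and the identity on $\Pi_G$ extends to a homomorphism $\mathcal M_G\to\Pi$. As $q_G$ contains the roots of the maximal tails outside $G$, its universal model is $\mathcal M_G$.

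Finally, $(xu,yv)$ is determined by $x$, $y$, its position and its anchor. So $\mathcal M_G$ has at most $|\mathsf{var}(q)|\cdot|\mathsf{var}(p)|\cdot|G|^2$ elements with position in $G$, and we can enumerate them with their types and edges. ❑

Call a window $G$ *$\mathcal Q$-good* if there is a $\mathcal Q$-simulation from $\Pi$ to $\mathcal M_G$.

**Lemma 6.** *If $G$ is $\mathcal Q$-good, then $q_G$ is a $\mathcal Q$-LGG of $p$ and $q$. Conversely, if a $\mathcal Q$-LGG exists, then some window is $\mathcal Q$-good.*

*Proof.* Both $p$ and $q$ imply $q_G$, since $q_G\to\Pi$. If $G$ is $\mathcal Q$-good, then every $q'\in\mathcal Q$ that maps to $\Pi$ also maps to $\mathcal M_G$, and is thus implied by $q_G$.

Conversely, let $\widehat q$ be a $\mathcal Q$-LGG and fix a homomorphism $\widehat q\to\Pi$. Choose a window $G$ that contains all positions and anchors of its image. Then $q_G\subseteq_{\mathcal O}\widehat q$, so every $q'\in\mathcal Q$ that maps to $\Pi$ maps to $\mathcal M_G$.

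Both interpretations have finite degree. For ELIQ, the pairs $(d,e)$ such that $e$ satisfies all ELIQs true at $d$ therefore form a simulation. For rCQ, every ball around the root of $\Pi$ maps to $\mathcal M_G$, and König's lemma yields $P\to\mathcal M_G$. ❑

*Proof of Theorem 3.* Since $p$ is an ELIQ, there is a map $\gamma_p$ on $\mathcal U_p$ defined in the same way as $\gamma$. By induction along walks from the root, every $(t,yv)\in P$ satisfies $\gamma(t)=\gamma_p(yv)$. Its anchor is therefore $\gamma_p(y)$.

So the window $G=H\cup\gamma_p(\mathsf{var}(p))$ satisfies $P\subseteq\Pi_G$, and the identity on $P$ shows that it is rCQ-good. Apply Lemmas 5 and 6. ❑

Before turning to LGGs with arbitrary guides, we record that such guides cause no difficulty for guided generalizations. Call $q$ *tight* if every homomorphism $q\to\mathcal U_q$ has its image in $\mathsf{var}(q)$. By [1, Lemma 19], this holds if $\mathcal O$ is in normal form and $q$ is $\mathcal O$-minimal and $\mathcal O$-saturated in the sense of that paper. The next statement follows from a minor variant of the construction in [1].

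**Proposition 7.** *Given a DL-Lite$^{\mathcal F-}_{horn}$ ontology $\mathcal O$, a tight ELIQ $q$, and a CQ $p\not\subseteq_{\mathcal O}q$, one can compute a $p$-guided rCQ-generalization of $q$ in polynomial time.*

## 4. An Upper Bound for Arbitrary Guides

**Theorem 8.** *Let $\mathcal O$ be a DL-Lite$^{\mathcal F}_{horn}$ ontology, $q$ an ELIQ, and $p$ a CQ, of total size $n$. If $p$ and $q$ have a $\mathcal Q$-LGG, then they have one of size at most $2^{2^{2^{\mathrm{poly}(n)}}}$. It is decidable whether they have one.*

We shorten the long branches of a good window. By Example 4, cutting $\Pi$ at one position may sever infinitely many edges, so we first give a finite description of such a cut.

Let $g\in\mathbb F\setminus H$ end in $R$, and let $\langle g\rangle$ be the set of reduced words with prefix $g$. For each variable $x$ of $q$, at most one trace starting with $x$ has position $g$. We call it $x[g]$, and let $X$ be the set of all $x$ for which it exists. The elements of $\mathcal U_q$ with position in $\langle g\rangle$ are the traces $x[g]u$ with $x\in X$ and $u\in T_R$.

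**Inside and outside.** The *inside* of $\Pi$ at $g$ consists of the elements with position in $\langle g\rangle$. It is a disjoint union of copies of $T_R\times\mathcal U_p$, one for each $x\in X$. The *outside* consists of the elements whose position is $g$ or is not in $\langle g\rangle$. Every edge belongs to exactly one of the two.

The common elements $(x[g],s)$ form the *border*. There are three cases.

- If $s\in\mathsf{var}(p)$, the element is a *named port*. Its anchor is $g$.
- If $s$ is anonymous and does not end in $R$, we call $s$ *rising* and the element a *rising port*. Its anchor is in $\langle g\rangle\setminus\{g\}$.
- If $s$ is anonymous and ends in $R$, the element is an *entry*. Its anchor is not in $\langle g\rangle$.

Each entry is the root of a tail, which is a connected component of the inside. The remaining inside elements are those with anchor in $\langle g\rangle$. They form the *body*.

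**Pieces.** For rising $s$, the *piece* $\Gamma_s$ consists of the outside elements $(t,sv)$ with $v=g^{-1}\cdot\gamma(t)$. Together these pieces contain exactly the outside elements with anchor in $\langle g\rangle\setminus\{g\}$. All other outside elements form the *main piece*, which contains the root, the named ports and the entries. By Observation 1, no outside edge joins different pieces. We index the ports of $\Gamma_s$ by $X$ and those of the main piece by $X\times\mathsf{var}(p)$.

The *kind* of $\Gamma_s$ consists of the last letter of $s$ and the set
$$K_s=\{y\in\mathsf{var}(p)\mid(\varepsilon,y)\text{ and }(\varepsilon,s)\text{ are connected in }T_R\times\mathcal U_p\}.$$
The main piece has a kind of its own. If $\Gamma_s$ and $\Gamma_{s'}$ have the same kind, then $(t,sv)\mapsto(t,s'v)$ is an isomorphism between them that preserves port indices.

For $g\in G\setminus H$, the same decomposition applies to $\mathcal M_G$. It contains those entries and pieces $\Gamma_s$ whose anchor is in $G$. Each tail added to $\Pi_G$ avoids the border and lies in the body or in the main piece.

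**Profiles.** Let $Z$ be a $\mathcal Q$-simulation from $\Pi$ to $\mathcal M_G$. We discard all pairs that cannot be reached from the pair of roots by following equally labeled edges on both sides within $Z$. Then $Z$ has domain $P$ and relates only elements with the same position.

Let $A$ be a piece of $\Pi$ and $B$ a piece of $\mathcal M_G$, both at $g\in G\setminus H$. The *pattern* of $(A,B)$ consists of the kind of $A$, the kind of $B$, and the set of pairs of port indices that $Z$ relates. The *profile* of $g$ consists of $R$, $X$, and the set of all patterns that occur at $g$.

**Lemma 9.** *If distinct $g,g'\in G\setminus H$ with $g'\in\langle g\rangle$ have the same profile, then there is a $\mathcal Q$-good window smaller than $G$.*

**Lemma 10.** *It is decidable whether a given window is $\mathcal Q$-good.*

*Proof of Theorem 8.* A piece has at most $n^2$ ports, and there are exponentially many kinds. So there are exponentially many patterns, and the number of profiles is at most some computable $N\le2^{2^{\mathrm{poly}(n)}}$.

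Suppose that a $\mathcal Q$-LGG exists. By Lemma 6 there is a smallest $\mathcal Q$-good window $G$. The words in $H$ are shorter than $n$, so by Lemma 9 those in $G$ have length at most $n+N$. Thus $|G|\le(2n+1)^{n+N}$, and $q_G$ is a $\mathcal Q$-LGG of the stated size. To decide existence, apply Lemma 10 to all windows within this bound. ❑

## 5. A Matching Lower Bound

**Theorem 11.** *There is a fixed ontology $\mathcal O_0$, consisting of inclusions $B\sqsubseteq B'$ between basic concepts, such that the following hold for both choices of $\mathcal Q$.*

1. *For every $n\ge2$, there are an ELIQ $q$ and a CQ $p$ of size polynomial in $n$ that have a $\mathcal Q$-LGG under $\mathcal O_0$, but none with fewer than $2^{2^{2^n}}$ variables.*
2. *It is ExpSpace-hard to decide whether an ELIQ and a CQ have a $\mathcal Q$-LGG under $\mathcal O_0$.*

We reduce from a problem on words. Let $\Sigma=\{0,1,\sharp,\natural\}$, and let $\mathfrak A_1,\dots,\mathfrak A_k$ with $k\ge2$ be nondeterministic finite automata over $\Sigma$ that reject $\varepsilon$. Put
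$$L=L(\mathfrak A_1)\cap\dots\cap L(\mathfrak A_k),\qquad W=\{w\in\Sigma^*\mid\text{no factor of }w\text{ is in }L\}.$$

**Lemma 12.** *For every $n\ge2$, there are automata of total size polynomial in $n$ for which $W$ is finite and $|W|\ge2^{2^{2^n}}$. Deciding finiteness of $W$ from the automata is ExpSpace-hard.*

We may assume that the automata share their initial state $\iota$, which has no incoming transitions. We also assume that the sets $S_i$ of their other states are disjoint, and that $\mathfrak A_i$ has a single final state $f_i\in S_i$.

**The ontology.** We use the letters of $\Sigma$ and $c,r_0,r_1,r_2$ as role names. The ontology $\mathcal O_0$ contains $V\sqsubseteq\exists R$ and $\exists R\sqsubseteq V$ for every letter or inverse letter $R$ of $\Sigma$, together with
$$V\sqsubseteq\exists c^-,\qquad V\sqsubseteq\exists r_0,\qquad\exists r_0^-\sqsubseteq\exists r_1,\qquad\exists r_0^-\sqsubseteq\exists r_2.$$
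Elements that satisfy $V$ are called *nodes*. Let $\lambda=r_0\,r_1r_1^-\,r_2r_2^-\,r_0^-$, and write $d\Rightarrow d'$ if $\lambda$ leads from $d$ to $d'$. In every model of $\mathcal O_0$, each node $d$ satisfies $d\Rightarrow d$. In a universal model, no trace ends in $r_0^-$, and so $\lambda$ leads from an anonymous element only to itself.

**The queries.** The ELIQ is
$$q(x_1)=\exists z\,\exists x_2\cdots\exists x_k\ \bigwedge_{i=1}^k\big(c(z,x_i)\wedge V(x_i)\wedge A_i(x_i)\big).$$
The nodes of $\mathcal U_q$ are the traces $x_ig$ with $g$ in the free group over $\Sigma$, and $x_ig$ has position $g$.

The CQ $p$ has as variables the states of the automata and fresh variables $\omega,\pi,\ell_1,\dots,\ell_k,b_1,\dots,b_k$. We call all of these *states*. The root is $\omega$. With $C_i=S_i\cup\{\ell_i,b_i,\omega\}$, the atoms are, for all $i$ and all $a\in\Sigma$:

- $V(y)$ for every state $y$, and $A_i(\ell_i)$;
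- $a(y,y')$ for every $a$-transition from $y$ to $y'$ in $\mathfrak A_i$;
- $a(\ell_i,\ell_i)$ and $a(\ell_i,f_i)$;
- $a(y,\omega)$ for $y\in S_i\cup\{\iota,\omega\}$;
- $a(b_i,y)$ and $c(b_i,y)$ for $y\in C_i$.

In addition, $p$ has *links* from each $\ell_i$ to $\pi$, and from each of $\omega,b_1,\dots,b_k$ to every state. A link is a path labeled $\lambda$ through five fresh variables.

Since $r_1$ precedes $r_2$ in $\lambda$, a link cannot be crossed backwards by reading $\lambda$. So in $\mathcal U_p$, the word $\lambda$ leads from a state exactly to itself and to the targets of its links. Note also that $\pi$ and $\iota$ have no incoming $\Sigma$-edges or $c$-edges in $p$, so $\mathcal O_0$ gives them anonymous predecessors. Every other state has, in $p$, a $c$-predecessor and both an $a$-predecessor and an $a$-successor for every $a\in\Sigma$.

The idea is as follows. In the product, $(x_iw,\ell_i)$ is linked to $(x_iw,\pi)$. The $k$ elements $(x_iw,\pi)$ have a common ancestor, reached by return paths as in Example 4. An LGG can stop spelling out $w$ only where the two ends of each of these links can be merged. This needs a new common ancestor, and $\iota$ provides one exactly when a word from $L$ has just been read.

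**Lemma 13.** *Every ELIQ-LGG of $p$ and $q$ has at least $|W|$ variables. In particular, there is none if $W$ is infinite.*

*Proof.* Define ELIQs by $\theta^i_\varepsilon=A_i$ and
$$\theta^i_{wa}=\exists a^-.\theta^i_w\ \sqcap\ \exists\lambda.\exists(cwa)^{-1}.\mathop{\sqcap}_{j=1}^k\exists(cwa).\exists\lambda^{-1}.\exists a^-.\theta^j_w .$$
By induction, $\theta^i_w$ holds at $x_iw$ in $\mathcal U_q$, where the second conjunct is matched through $z$. It also holds at $\ell_i$ in $\mathcal U_p$, where the second conjunct is matched through $\pi$ and its anonymous predecessors.

*Claim.* For $w\in W$, the only element of $\mathcal U_p$ that satisfies $\theta^i_w$ is $\ell_i$.

This is clear for $\varepsilon$. Let $wa\in W$, so that also $w\in W$. By induction, an element that satisfies $\theta^i_{wa}$ is an $a$-neighbor of $\ell_i$, and thus is $\ell_i$ or $f_i$.

Suppose that it is $f_i$. As $f_i$ has no outgoing link, there is an element $s$ from which $cwa$ leads to $f_i$ and, for each $j$, to some $y_j\in\{\ell_j,f_j,\pi\}$. Walking backwards along $\Sigma$-edges and $c$-edges from $\pi$, one reaches only traces that start with $\pi$. From $\ell_j$ or $f_j$, one reaches only $C_j\setminus\{\omega\}$ and traces that start with $\iota$. Considering some $j\ne i$, we conclude that $s=\iota v$ for some $v$.

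The word $cwa$ is reduced, so a walk with this label that steps to an anonymous child never returns to a variable. Hence all our walks first read $v^{-1}$, arrive at $\iota$, and then stay in $p$. They avoid $\omega$, which they could not leave, and so they follow transitions of the automata. Thus $y_j=f_j$ for all $j$, and the remaining suffix of $wa$ is accepted by every $\mathfrak A_j$. This contradicts $wa\in W$ and proves the claim.

Now let $\widehat q$ be an ELIQ-LGG, and fix a homomorphism $\mu\colon\mathcal U_{\widehat q}\to\Pi$. Let $w\in W$. Both $q$ and $p$ imply $\exists w.\exists\lambda.\theta^1_w$, the latter through the loops at $\omega$ and the link to $\ell_1$. So in $\mathcal U_{\widehat q}$, the word $w$ leads from the root to some $d_w$ with $d_w\Rightarrow d'$, where $d'$ satisfies $\theta^1_w$.

Necessarily $\mu(d_w)=(x_1w,\omega)$. By the claim, the second component of $\mu(d')$ is $\ell_1$. Hence $d'\ne d_w$, and $d_w$ cannot be anonymous. The variables $d_w$ are distinct because their images under $\mu$ are. ❑

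**Lemma 14.** *If $W$ is finite, then $p$ and $q$ have an rCQ-LGG.*

Since every rCQ-LGG is an ELIQ-LGG, Lemmas 12 to 14 prove Theorem 11. The query $q$ is tight, and $p\not\subseteq_{\mathcal O_0}q$ because $\omega$ does not satisfy $A_1$. By Proposition 7, the same inputs therefore have guided generalizations of polynomial size.

## 6. Conclusions and Future Work

The cost of insisting on an LGG depends on the shape of the guide. For tree-shaped guides it is polynomial. For arbitrary guides, the worst case among the inputs that have an LGG is triply exponential.

Our bounds on size match up to the polynomial in the top exponent. We have not determined the exact complexity of the existence problem. Theorems 3 and 8 also rely on $q$ being a tree and on Observation 1. It would be interesting to know whether the size of LGGs has any computable bound when both queries have cycles, or when the ontology has role inclusions.

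## References

[1] M. Funk, J. C. Jung, C. Lutz, Exact learning of $\mathcal{ELI}$ queries in the presence of DL-Lite-Horn ontologies, in: Proc. of DL, volume 3263 of CEUR Workshop Proceedings, 2022.

[2] G. D. Plotkin, A note on inductive generalization, Machine Intelligence 5 (1970) 153–163.

[3] B. ten Cate, V. Dalmau, M. Funk, C. Lutz, Extremal fitting problems for conjunctive queries, in: Proc. of PODS, 2023.

[4] B. Zarrieß, A. Turhan, Most specific generalizations w.r.t. general $\mathcal{EL}$-TBoxes, in: Proc. of IJCAI, 2013, pp. 1191–1197.

[5] J. C. Jung, C. Lutz, F. Wolter, Least general generalizations in description logic: Verification and existence, in: Proc. of AAAI, 2020, pp. 2854–2861.

[6] M. Funk, J. C. Jung, C. Lutz, Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies, in: Proc. of IJCAI, 2021, pp. 1887–1893.

[7] M. Funk, J. C. Jung, C. Lutz, Frontiers and exact learning of $\mathcal{ELI}$ queries under DL-Lite ontologies, in: Proc. of IJCAI, 2022.

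[8] M. Funk, Learning Queries under Description Logic Ontologies, Ph.D. thesis, Leipzig University, 2025.

[9] W. D. Munn, Free inverse semigroups, Proc. London Math. Soc. 29 (1974) 385–404.

[10] R. Kontchakov, C. Lutz, D. Toman, F. Wolter, M. Zakharyaschev, The combined approach to query answering in DL-Lite, in: Proc. of KR, 2010.

[11] M. Fürer, The complexity of the inequivalence problem for regular expressions with intersection, in: Proc. of ICALP, 1980, pp. 234–245.

[12] N. Nikitina, S. Rudolph, (Non-)succinctness of uniform interpolants of general terminologies in the description logic $\mathcal{EL}$, Artif. Intell. 215 (2014) 120–140.

[13] A. Artale, D. Calvanese, R. Kontchakov, M. Zakharyaschev, The DL-Lite family and relations, J. Artif. Intell. Res. 36 (2009) 1–69.

[14] A. Bouajjani, J. Esparza, O. Maler, Reachability analysis of pushdown automata: Application to model-checking, in: Proc. of CONCUR, 1997, pp. 135–150.

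## A. Proofs for Section 3

*Proof of Proposition 7.* Restrict $\Pi$ to the elements with first component in $\mathsf{var}(q)$, and let $D$ be the component of the root in this restriction. All positions in $D$ lie in $H$, and by (1) so do all anchors. Thus $D\subseteq q_H$, and $D$ is computable in polynomial time.

Let $\widehat q$ consist of $D$, the restriction of $\mathcal U_q$ to the traces of the forms $x$ and $xR$, and the atoms $R((x,s),xR)$ for all $(x,s)\in D$ such that $xR$ is a trace and $s$ satisfies $\exists R$. Its root is that of $D$.

If $xR$ is a trace, then $\exists R$ is the right-hand side of an inclusion, so $R^-$ is not functional. The elements of $D$ have the same type in $\widehat q$ as in $\Pi$. Hence $\mathcal N=\widehat q\cup\mathcal U_q$ is a model of $\mathcal O$, and it is the universal model of $\widehat q$.

The first projection on $D$ and the identity on $\mathcal U_q$ give a homomorphism $\nu\colon\mathcal N\to\mathcal U_q$, so $q\subseteq_{\mathcal O}\widehat q$. The identity on $D$ and the first projection elsewhere give $\Pi\to\mathcal N$, so $\widehat q$ implies all common consequences of $p$ and $q$.

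Finally, suppose that $h\colon q\to\mathcal N$. By tightness, $\nu\circ h$ avoids anonymous elements, so $h$ avoids the traces $xR$. Since $q$ is connected, $h$ maps into $D$. The second projection then yields $q\to\mathcal U_p$, contrary to $p\not\subseteq_{\mathcal O}q$. ❑

## B. Proofs for Section 4

*Proof of Lemma 9.* We first establish two facts about the cut at $g$.

*Claim 1.* Ports that are connected in the inside of $\Pi$ are related by $Z$ to the same entries.

Indeed, $Z$ preserves positions, so it matches an inside walk between two ports by an inside walk between border elements. An entry is the only border element of its inside component.

*Claim 2.* If $K_s=\emptyset$, then $\Gamma_s$ is disjoint from $P$.

Let $C$ be the component of $(\varepsilon,s)$ in $T_R\times\mathcal U_p$. All border elements in the $|X|$ copies of $C$ are rising ports. These copies, together with the pieces $\Gamma_{s'}$ for $(\varepsilon,s')\in C$, form a set that is closed under neighbors and does not contain the root. This proves Claim 2.

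By Claim 2, every component of the body that meets $P$ contains a named port. The two claims together also give:

$(*)$ If two pieces of $\Pi$ have the same kind, then $Z$ relates equally indexed ports of these pieces to the same entries.

Define the window
$$G^*=(G\setminus\langle g\rangle)\cup\{gu\mid g'u\in G\cap\langle g'\rangle\}.$$
It is smaller than $G$. At $g$, the models $\mathcal M_G$ and $\mathcal M_{G^*}$ have the same main piece and the same entries.

The shift $\sigma\colon(x[g']u,s)\mapsto(x[g]u,s)$ is an isomorphism from the body of $\Pi$ at $g'$ to its body at $g$. It replaces the prefix $g'$ of each anchor by $g$. It therefore also induces an isomorphism from the body of $\mathcal M_G$ at $g'$ to the body of $\mathcal M_{G^*}$ at $g$. We now assemble a simulation from $\Pi$ to $\mathcal M_{G^*}$.

*The inside.* Let $Z_1$ be the image under $\sigma$ of the part of $Z$ between the two bodies at $g'$. Let $Z_2$ be the part of $Z$ that relates the body of $\Pi$ at $g$ to the tails of the entries at $g$. Then $Z_{\rm in}=Z_1\cup Z_2$ satisfies the simulation conditions for concept names and inside edges.

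*The outside.* Let $A$ and $B$ be pieces of $\Pi$ and $\mathcal M_{G^*}$ at $g$. The pieces with the same names at $g'$ are pieces of $\Pi$ and $\mathcal M_G$. Since the profiles agree, their pattern is also the pattern of some pieces $A',B'$ of $\Pi$ and $\mathcal M_G$ at $g$.

Transport $Z\cap(A'\times B')$ to $A\times B$ along the isomorphisms between pieces of the same kind, using the identity on main pieces. Let $Z_{\rm out}$ be the union of the results over all $A,B$. It contains the pair of roots and satisfies the simulation conditions for concept names and outside edges.

*The border.* If $d$ is a port, then $(d,e)\in Z_{\rm in}$ iff $(d,e)\in Z_{\rm out}$. When $e$ is a port, this holds by the choice of patterns. When $e$ is an entry, it holds by $(*)$.

If $d$ is an entry and $(d,e)\in Z_{\rm out}$, then $e$ has an $R^-$-neighbor because $d$ has one. So the tail at $d$ maps to the model $\mathcal M_{G^*}$ with $d\mapsto e$. Adding one such homomorphism for each of these pairs to $Z_{\rm in}\cup Z_{\rm out}$ gives a simulation $Z^*$. This finishes the proof for ELIQ.

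*Functionality.* Let $Z$ be a partial function. We show that $Z^*$ is functional on $P$.

Both $Z_1$ and $Z_2$ are partial functions, and their domains are unions of components of the body. Suppose that the domains share a component. It lies in $P$, so it contains a named port $d$. Then $Z$ relates $d$ to an entry and relates $\sigma^{-1}(d)$ to a port. The latter fact is recorded in the profile, so $Z$ also relates $d$ to a port. This is a contradiction, and so $Z_{\rm in}$ is a partial function.

Now let $C\subseteq P$ be a component of the outside. For each piece $B$ of $\mathcal M_{G^*}$, the relation $Z_{\rm out}\cap(C\times B)$ is empty or a total function on $C$. If $C$ contains a port, then at most one $B$ contributes, because $Z_{\rm out}$ agrees with $Z_{\rm in}$ on that port.

If $C$ contains no port, then $C$ and the tails of its entries make up all of $P$. So $C$ contains the root, which $Z$ relates only to the root, and only the main piece contributes. Thus $Z_{\rm out}$ is functional on $P$, and so is $Z^*$. Its restriction to $P$ is an rCQ-simulation. ❑

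*Proof of Lemma 10.* Let $\partial G$ be the finite set of prefix-minimal words outside $G$. We compute a window $G'\supseteq G\cup\partial G$ such that the following hold at every $g\in\partial G$.

1. Every kind with $K_s\ne\emptyset$ that occurs in $\Pi$ has a chosen *representative* $\Gamma_s$ in $\Pi_{G'}$.
2. Among the named ports and the ports of representatives, any two that are connected in the inside of $\Pi$ are connected in the inside of $\Pi_{G'}$.

To see that $G'$ is computable, consider the restriction of $T_R\times\mathcal U_p$ to pairs $(u,y)$ with $y\in\mathsf{var}(p)$. It is the configuration graph of a pushdown system with stack $u$ and control state $y$. A walk that leaves this restriction can return only at the element where it left. For rising $yv$, the element $(\varepsilon,yv)$ is connected to $(v^{-1},y)$ if $v^{-1}\in T_R$, and to no configuration otherwise.

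In a pushdown system, the configurations from which a given configuration is reachable form an effectively regular set [14]. The traces also form an effectively regular set. So we can compute which named ports are connected and which kinds with $K_s\ne\emptyset$ occur. We then find representatives and connecting walks by search, and include their anchors in $G'$.

We claim that $G$ is $\mathcal Q$-good iff there is a $\mathcal Q$-simulation from $q_{G'}$ to $\mathcal M_G$. The latter is decidable, since $q_{G'}$ is finite, simulations may be assumed to preserve positions, and $\mathcal M_G$ has a finite computable set of elements at each position.

One direction follows from $q_{G'}\to\Pi$. For the other, extend the given simulation along tails to $\mathcal M_{G'}$ and restrict it to $\Pi_{G'}$. Call the result $Z$, and assume that it preserves positions. By Lemma 5, every element of $\mathcal M_G$ with position $g\in\partial G$ is the root of a tail. As in Claim 1, ports that are connected in the inside of $\Pi_{G'}$ therefore have the same partners under $Z$.

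Define a relation from $\Pi$ to $\mathcal M_G$ by three clauses, where $g$ ranges over $\partial G$.

- Keep $Z$ on the elements with anchor in $G$, and on the elements with anchor $g$ in the main piece at $g$.
- If a body element $(x[g]u,s)$ is connected in the inside to a named port $d$, relate it to the element $u$ of the tail at $e$, for every $(d,e)\in Z$.
- On each piece $\Gamma_s$ at $g$ with $K_s\ne\emptyset$, transport $Z$ from its representative.

The clauses overlap only on ports, where they agree by Property 2. By (1) and Claim 2, every edge of $P$ lies within one clause. So the restriction of the relation to $P$ is a simulation, and it is functional if $Z$ is. ❑

## C. Proofs for Section 5

*Proof of Lemma 12.* Consider a finite set of tiles, with sets of permitted left and right tiles and with horizontal and vertical compatibility relations. A *row* is a horizontally compatible sequence of $2^n$ tiles from a left tile to a right tile. A *tiling* is a finite sequence of rows in which consecutive rows are vertically compatible in every column.

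A *cell* is a word consisting of a separator $\sharp$ or $\natural$, an $n$-bit address, and a fixed-length binary code of a tile. Let $m$ be the length of a cell. Let $E$ consist of the words that exhibit one of the following local errors:

- two separators at distance less than $m$, or $m$ consecutive bits, or an invalid tile code;
- two consecutive cells whose addresses are not consecutive modulo $2^n$;
- a cell with address $0$ whose tile is not left, or with address $2^n-1$ whose tile is not right;
- two consecutive cells with horizontally incompatible tiles, the second with nonzero address.

For $1\le j\le n$, let $L_j$ consist of the sequences of cells in which exactly one cell other than the first has address $0$, the first and last cells agree on address bit $j$, and their tiles are vertically incompatible. All these languages have nondeterministic automata of polynomial size. Let $\mathfrak A_j$ accept $E\cup L_j$, so that $L=E\cup\bigcap_jL_j$.

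In a word without local errors, a factor in $\bigcap_jL_j$ marks exactly a vertical conflict between two cells at distance $2^n$. So $W$ contains all encodings of tilings. Conversely, every word in $W$ encodes a tiling once an incomplete row is removed at each end. Hence $W$ is finite iff the height of tilings is bounded.

For the first statement, use tiles $(v,e)\in\{0,1\}^2$, read as a bit and a carry. Left tiles have $e=1$, and right tiles have $v\wedge e=0$. The next tile in the row has carry $v\wedge e$, and the next tile in the column has bit $v\oplus e$.

The rows are then the numbers $0,\dots,2^{2^n}-2$, and each can be followed only by its successor. The highest tiling has $(2^{2^n}-1)\cdot2^n\ge2^{2^n}$ cells. Each separator can be chosen in two ways, so $W$ is finite and $|W|\ge2^{2^{2^n}}$.

For hardness, take a deterministic exponential-space machine and an input. Choose $n$ polynomial in the input such that the run uses at most $2^n$ tape cells and fewer than $2^{2^n}-2$ steps. With the usual encoding of machines by tiles, let each row hold a configuration and a value of the above counter.

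An accepting row is followed by the initial configuration with counter value $0$, and a rejecting row has no successor. In every other row, both the machine and the counter advance. Because of the counter, every sufficiently high tiling contains a restart, after which it follows the run on the given input. So the height is unbounded iff the machine accepts. As ExpSpace is closed under complement, this proves the second statement. ❑

*Proof of Lemma 14.* Let $N$ be the maximal length of a word in $W$, and let $G$ consist of all reduced words of length at most $N+3$. By Lemma 6, it suffices to show $P\to\mathcal M_G$.

The elements of $P$ that are not nodes satisfy no concept name. They are $c$-predecessors of nodes, inner elements of copies of links, or parts of pendant trees whose existence $\mathcal O_0$ enforces. Hence it suffices to define a map $h$ from the nodes of $\Pi$ to $\mathcal M_G$ such that:

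- (H1) $h$ preserves the root, concept names and $\Sigma$-edges;
- (H2) $d\Rightarrow d'$ implies $h(d)\Rightarrow h(d')$;
- (H3) the $c$-successors of any one element have images with a common $c$-predecessor.

We use one convention. Each $y\in\{\omega,b_1,\dots,b_k\}$ has loops for all letters of $\Sigma$, so the nodes $(x_ig,y)$ span a copy of the tree of nodes below $x_i$. Where $g$ leaves $G$, the model $\mathcal M_G$ continues this copy by an attached tail. For $g\notin G$, we let $(x_ig,y)$ denote the corresponding element of that tail.

*Named nodes.* Let $\rho_i(y)=y$ for $y\in C_i\cup\{\pi,\iota\}$, and $\rho_i(y)=\omega$ for all other states. By inspection of the atoms, $\rho_i$ preserves the $\Sigma$-edges of $p$.

Given a named node $(x_ig,y)$, write $g=wu$, where $w$ is the longest prefix of $g$ in $W$. Put $h(x_ig,y)=(x_ig,y')$, with $y'$ chosen as follows.

- (a) If $u=\varepsilon$, then $y'=\rho_i(y)$.
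- (b) If $u\in\Sigma$, then $y'=f_i$ for $y\in\{\ell_i,\pi\}$, and $y'=\rho_i(y)$ otherwise.
- (c) If $u$ begins with two letters of $\Sigma$, then $y'=\omega$.
- (d) Otherwise, the first or second letter of $u$ is an inverse letter, and $y'=b_i$.

We check (H1). The root is fixed, and so is $(x_i,\ell_i)$, the only element that satisfies $A_i$. Edges within case (a) are preserved by $\rho_i$, and edges within (c) or within (d) by the loops. All other edges between named nodes have their positions in $G$ and are of three sorts.

- *From (a) to (b).* In $p$, the $\Sigma$-predecessors of $\ell_i$ are $\ell_i$ and $b_i$, and both have all $\Sigma$-edges to $f_i$. The state $\pi$ has no $\Sigma$-predecessor. On the other states, $\rho_i$ applies.
- *From (b) to (c).* All values in case (b) lie in $(C_i\setminus\{\ell_i\})\cup\{\iota\}$, and these states have all $\Sigma$-edges to $\omega$.
- *From (a) or (b) to (d), along an inverse letter.* The state $y$ at the shorter position has a $\Sigma$-predecessor in $p$, so $y\notin\{\pi,\iota\}$. Its value lies in $C_i$ and thus has $b_i$ as a predecessor.

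In cases (c) and (d), all nodes $(x_ig,y)$ with the same $i$ and $g$ have the same image, so (H2) and (H3) hold there. In cases (a) and (b), we have $|g|\le N+1$, so the links and $c$-predecessors at these nodes are present in $\mathcal M_G$.

For (H2), the link from $\ell_i$ to $\pi$ is kept in case (a), and its ends are identified in case (b). Every other link starts at a state with value $\omega$ or $b_i$, and these are linked to all states.

For (H3), consider the successors of $(x_igc^-,b_j)$ with $g\ne\varepsilon$. Their values lie in $C_i$, so $(x_igc^-,b_i)$ is a common predecessor of the images. The successors of $(z,b_j)$ are mapped to successors of $(z,b_j)$, since $\rho_i(C_j)\subseteq C_j$ for all $i$.

*Other nodes.* Every anonymous node of $\mathcal U_p$ is a trace that starts with $\pi$ or $\iota$. Fix $y\in\{\pi,\iota\}$ and $g$, and let $D$ be the set of nodes with anchor $g$ whose second component starts with $y$. It consists of $k$ trees, rooted at the named nodes $(x_ig,y)$.

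The other nodes of $D$ satisfy only the concept name $V$, have no $\Sigma$-edges that leave $D$, and are related by $\Rightarrow$ only to themselves. One nontrivial instance of (H3) remains. The $k$ nodes $(x_i,yg^{-1})$, if they exist, have the common $c$-predecessor $(z,yg^{-1}c^-)$, whose anchor is $g$.

If $h$ fixes the $k$ roots, then $g\in G$, and we let $h$ be the identity on $D$. Otherwise, it suffices to find one element of $\mathcal M_G$ from which $cg$ leads to each of the $k$ elements $h(x_ig,y)$. These walks define $h$ on the paths from position $\varepsilon$ to the roots. The rest of each tree can then be mapped because every node of $\mathcal M_G$ has neighbors for all letters and inverse letters of $\Sigma$. There are three cases.

- In case (c), start at $(z,b_1)$, move to $(x_i,\omega)$, and stay in state $\omega$.
- In case (d), start in the same way, move to $b_i$ on the first inverse letter of $g$, and stay in $b_i$. This letter is among the first $N+2$, so the move is available in $\mathcal M_G$.
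- In case (b), we have $y=\pi$. Since $g\notin W$ while all its proper prefixes are in $W$, we can write $g=g_1g_2$ with $g_2\in L$. Start at $(z,\iota g_1^{-1}c^-)$, whose anchor is $g_1\in G$. The word $cg_1$ leads to $(x_ig_1,\iota)$ for every $i$, and an accepting run of $\mathfrak A_i$ on $g_2$ continues to $(x_ig,f_i)$.

The sets $D$ are pairwise disjoint, so these choices are independent. The resulting map satisfies (H1) to (H3), and $G$ is rCQ-good. ❑
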